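\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Initialization:}}

\title{Level-set tracking ADMM: a fixed number of inner steps\\
for convex subproblems with few hard variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

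\begin{abstract}
In this paper, we ask how many inner steps the alternating direction method of multipliers (ADMM) needs when each block of a subproblem has a closed form only after $d$ ``hard'' variables are frozen. The total variation regularized infimal convolution (TV-IC) model for mixed Poisson-Gaussian noise is an instance with $d=1$. We construct a deterministic inner solver which, after a one-time setup, makes at most $Cd\log(2d)$ such closed-form evaluations per block in every iteration. The constant $C$ is absolute, and no smoothness, Lipschitz continuity or strong convexity is needed. We assume a convex problem with a KKT pair and an injective constraint matrix, exact solution of the other subproblem, and known interior values of the hard variables. Then ADMM with this solver converges for every penalty, keeps the $O(1/N)$ ergodic bound of exact ADMM, and converges linearly under the usual error bound. Every deterministic method with the same linear rate needs $\Omega(d)$ evaluations per iteration. For $d=1$, a simpler variant has the same guarantees with at most $4N+O(1)$ evaluations per block, on average over the blocks, in $N$ iterations. It yields a convergent fully split algorithm for the TV-IC model with blur and background, in which an evaluation costs one square root and one logarithm.
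\end{abstract}

\section{Introduction}

A photon-counting detector with electronic read-out produces mixed Poisson-Gaussian (MPG) noise. Lanza et al.\ \cite{LMSW} and Calatroni et al.\ \cite{CDS} estimated the image $u$ jointly with the latent photon count $v$, which leads to the convex TV-IC model. Its fidelity term has no explicit proximal map, so the primal-dual algorithm of \cite{LMSW} runs Newton's method at every pixel in every iteration. Zhang, Duan, Lu, Ng and Chang \cite{ZDLNC} pointed out that this loop is stopped after a few steps in practice (five in their tests), and that no convergence guarantee was known for the truncated algorithm. They removed the loop with the bilinear constraint $u_i=v_iw_i$, under which $w$ has a closed form once $v$ is fixed. The resulting algorithms, BCA and BCA$_f$, solve a nonconvex reformulation. The analysis of BCA in the arXiv version needs a large penalty, a bound $v_i\ge\epsilon>0$, and an assumed positive lower bound on the iterates of $w$. The journal version also uses a Huber type regularizer in its analysis, and Chen et al.\ \cite{CTZZ} studied a proximal variant.

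The same difficulty occurs well beyond this model. The proximal maps of many standard convex functions are computed by Newton loops \cite{WWK}, and those of perspective functions require root finding \cite{BCS}. This leads to a general question. \emph{If a convex subproblem of ADMM is explicit except for $d$ variables, can its inner loop be limited to a number of steps that depends on $d$ alone, without losing the guarantees of exact ADMM?}

Existing theory does not give such a bound. Eckstein and Bertsekas \cite{EB} allowed summable errors. For bisection or cutting planes, the standard estimates then give order $\log k$ inner steps in iteration $k$, or order $k$ if a linear rate is to be kept, with constants that depend on the function. The relative error criteria of Eckstein and Yao \cite{EY} and Svaiter \cite{Sv} say when to stop the inner loop, but not how long it runs. A fixed number of steps is known to suffice under extra structure. Bredies and Sun \cite{BS} treated linear subproblems. Liu, Xu and Yin \cite{LXY} treated a quadratic plus a function with known proximal map, under a strong convexity assumption and with a step count depending on a condition number. Frangella et al.\ \cite{FDSU} replaced a smooth term by a quadratic model. In a different direction, Dong et al.\ \cite{DJLPY} minimized sums of low-dimensional Lipschitz functions with nearly optimal total numbers of subgradients. Their outer method is an interior point method, and their count involves all variables of each summand.

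We answer the question affirmatively. Besides an approximate minimizer, our inner solver remembers the shape of the sublevel sets of the subproblem. When the input of a proximal map moves by $\delta$, the sublevel set of height $\delta^2$ changes by a bounded dilation, however irregular the function is. A bounded number of cuts undoes this dilation, and an error that is a small multiple of $\delta^2$ is what ADMM can absorb. We call the method {\bf L}evel-set {\bf T}racking {\bf A}DMM (LTA), and obtain the following results.
\begin{itemize}
\item After a one-time setup, the proximal map of a closed convex function can be followed along a moving input with $O(d\log(2d))$ evaluations per step and an error controlled by the recent step lengths (Theorem~\ref{th:track}). We need only known interior points and an exponential bound on those lengths.
\item Under Assumption~\ref{as}, LTA has this fixed budget and converges for every penalty, with the $O(1/N)$ ergodic rate and, under an error bound, a linear rate (Theorem~\ref{th:main}).
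\item Among deterministic methods with this linear rate, the budget is optimal up to the factor $\log(2d)$ (Theorem~\ref{th:lower}).
\item For $d=1$, a scalar variant LTA$_s$ stores one interval per block and needs at most four evaluations per block and iteration in the long-run average (Theorem~\ref{th:four}). It solves the TV-IC model with blur, background, unsmoothed total variation and $\epsilon\ge0$ (Theorem~\ref{th:tvic}).
\end{itemize}
To our knowledge, no earlier bound on the inner loop of ADMM covers general closed convex functions and is independent of both the function and the accuracy. Our results concern new inner solvers. We make no claim about BCA itself or about unsafeguarded Newton steps.

Section 2 recalls the model and ADMM. Section 3 contains the two algorithms, their analysis and the lower bound. Section 4 applies them to MPG restoration, and Section 5 concludes.

\section{Review of the TV-IC Model and ADMM}

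\subsection{The TV-IC model}

Let $f\in\R^n$ be the data, $A$ a blurring or projection matrix, and $\bar b\ge0$ a background. Given $\lambda_1,\lambda_2>0$ and $\epsilon\ge0$, the model is
\begin{equation}\label{eq:tvic}
\min_{u,\ v\ge\epsilon}\ \sum_j|\nabla u_j|+\sum_{i=1}^n\Big[\frac{\lambda_1}{2}(f_i-v_i)^2+\lambda_2\KL\big(v_i,(Au+\bar b)_i\big)\Big].
\end{equation}
Here $\KL(v,a)=a-v-v\ln(a/v)$ for $a,v>0$, $\KL(0,a)=a$ for $a\ge0$, and $\KL=+\infty$ elsewhere. The kernel of the discrete gradient $\nabla$ consists of the constant images. The case $A=I$, $\bar b=0$, $\epsilon>0$ is the one studied in \cite{ZDLNC}. The pixelwise proximal problem for \eqref{eq:tvic} is transcendental, but it reduces to a quadratic equation when $v_i$ is frozen.

\subsection{ADMM with an inexact subproblem}

All spaces are Euclidean. We consider
\begin{equation}\label{eq:prob}
\min_z\ H(z):=F(z)+\Psi(Kz+b),\qquad \Psi(x)=\Psi_0(x_0)+\sum_{i=1}^n\Psi_i(x_i),
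\end{equation}
where $F$ and all $\Psi_i$ are proper, closed and convex. The proximal map of $\Psi_0$ is available, while those of $\Psi_1,\dots,\Psi_n$ are not. We write $y\in\partial_\eta\psi(x)$ if $\psi(x')\ge\psi(x)+\ip{y}{x'-x}-\eta$ for all $x'$.

Fix a penalty $\alpha>0$, a starting point $s^0$ and a tolerance $\beta_0>0$. For $k\ge0$ let
\begin{subequations}\label{eq:admm}
\begin{align}
&x^k\ \text{ be a point with }\ y^k:=s^k-x^k\in\partial_{\beta_k}(\Psi/\alpha)(x^k),\label{eq:xstep}\\
&z^{k+1}=\argmin_z\ F(z)+\tfrac\alpha2\|Kz+b-x^k+y^k\|^2,\label{eq:zstep}\\
&s^{k+1}=Kz^{k+1}+b+y^k,\qquad r^k=s^{k+1}-s^k=Kz^{k+1}+b-x^k,\\
&\beta_{k+1}=\tfrac13\beta_k+\tfrac16\|r^k\|^2.\label{eq:beta}
\end{align}
\end{subequations}
Since $y^{k+1}=y^k+Kz^{k+1}+b-x^{k+1}$, this is ordinary ADMM with multiplier $\alpha y^k$, except that $x^k$ only approximates $\prox_{\Psi/\alpha}(s^k)$. No relaxation or correction step is added. We denote by $T$ the map $s^k\mapsto s^{k+1}$ of exact ADMM.

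A \emph{KKT pair} $(z^*,y^*)$ satisfies $-\alpha K^Ty^*\in\partial F(z^*)$ and $\alpha y^*\in\partial\Psi(Kz^*+b)$. By the optimality conditions of the two subproblems, the set $\mathcal S^*$ of fixed points of $T$ consists of the points $Kz^*+b+y^*$ formed from KKT pairs.

\section{Proposed Algorithms}

Our task is to carry out \eqref{eq:xstep} at bounded cost. Errors add over the blocks, so we mostly work with one function $\psi=\Psi_i/\alpha$ and drop the index $i$.

\subsection{LTA}

Write the argument of $\psi$ as $x=(a,t)\in\R^p\times\R^d$, where $t$ collects the hard variables and $p\ge0$ is arbitrary. Let $D$ be the projection of $\operatorname{dom}\psi$ onto $\R^d$. For an input $s$ and a height $g>0$, put
\[
m_s(t)=\min_a\Big\{\psi(a,t)+\tfrac12\|(a,t)-s\|^2\Big\},\qquad
\gamma_s=m_s-\min m_s,\qquad S(s,g)=\{t:\gamma_s(t)\le g\}.
\]
The function $\gamma_s$ is $1$-strongly convex with domain $D$, and the sets $S(s,g)$ are compact. If $t_s$ is the minimizer, convexity gives
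\begin{equation}\label{eq:dilate}
S(s,Mg)\subset t_s+M\big(S(s,g)-t_s\big)\qquad(M\ge1).
\end{equation}

An \emph{evaluation} at $(s,t)$ returns one of two kinds of answer.
\begin{itemize}
\item A \emph{regular answer} is a point $x=(a,t)$ and a vector $e\in\R^d$ with
\begin{equation}\label{eq:regular}
s-x+(0,e)\in\partial\psi(x).
\end{equation}
Equivalently, $a$ solves the subproblem with $t$ frozen, and $e\in\partial\gamma_s(t)$.
\item A \emph{singular answer} is a vector $e\ne0$ with $\ip{e}{t'-t}\le0$ for all $t'\in D$.
\end{itemize}
In the interior of $D$, regular answers exist and singular ones do not. At every other point a singular answer exists. When several answers are admissible, any of them may be returned. If $p=0$, an evaluation is a call to the usual subgradient and separation oracle. For \eqref{eq:tvic} it amounts to the $w$-step of BCA; see Section 4.

\begin{assumption}\label{as}
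The matrix $K$ is injective and a KKT pair exists. For each block $i\ge1$, we know $d+1$ affinely independent points $\hat t_0,\dots,\hat t_d$ in the interior of $D$.
\end{assumption}

Set $Q=[-1,1]^d$, $L=2(d+1)^2$ and $R_d=8(d+1)^3$. For $R\ge1$, an \emph{$R$-frame} for a convex set $S$ is a point $c$ and an invertible matrix $B$ such that
\[
\text{every column of $B$ lies in $S-S$,}\qquad S\subset c+RBQ .
\]
Algorithm~\ref{alg:refine} improves an $R$-frame to an $R_d$-frame and produces an approximate proximal point. For a polytope $P$ we write $\osc_P(e)=\max_{q,q'\in P}\ip{e}{q-q'}$.

\begin{algorithm}[H]
\caption{Refinement at $(s,g)$}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE An $R$-frame $(c_0,B_0)$ for $S(s,g)$.
\ENSURE $B=B_0$ and $P=P_0:=c_0+4dR_dR\,B_0Q$.
\LOOP
\STATE Let $c$ be the centroid of $P$. Choose $j$ and $q',q''\in P$ maximizing $\omega=(B^{-1}(q'-q''))_j$.
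\STATE Evaluate at $t'=c+\frac{q'-c}{2(d+1)}$ and at $t''=c+\frac{q''-c}{2(d+1)}$.
\IF{the answer $e$ at some $t\in\{t',t''\}$ is singular or has $\osc_P(e)>Lg$}
\STATE \emph{Cut:} intersect $P$ with $\{q:\ip{e}{q-t}\le g\}$, using $0$ in place of $g$ if $e$ is singular.
\ELSIF{$\omega>R_d$}
\STATE \emph{Exchange:} replace column $j$ of $B$ by $(t'-t'')/L$.
\ELSE
\STATE Return $(c,B)$ and the average $\bar x$ constructed in the proof of Lemma~\ref{le:refine}.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The ingredients of this routine are known: centroid cuts \cite{NY}, rounding by shallow cuts \cite{GLS}, the exchange step for barycentric spanners \cite{AK}, and accuracy certificates \cite{NOR}. Growing an inner set while shrinking an outer one is also the strategy of \cite{DJLPY}. What matters here is that a frame can be reused for another input. To \emph{move} an $R$-frame $(c,B)$ from $(s,g)$ to $(s',g')$, we take a number
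\begin{equation}\label{eq:M}
M\ge\frac{\big(\sqrt g+\sqrt{g'}+\|s-s'\|\big)^2}{\min(g,g')}
\end{equation}
and run Algorithm~\ref{alg:refine} at $(s',g')$, starting from $(c,B/M)$ and with $3M^2R$ in place of $R$.

The input of a block may be nearly still for a long time and then jump. To bound the cost of every step, we keep frames at all heights $4^\ell$ in a range, and renew them on a binary counter schedule, as in dynamic data structures \cite{BeSa}. Given $0<\delta_0\le\Delta$ and inputs $s^0,s^1,\dots$, define
\[
\delta_k=\max\big(\|s^k-s^{k-1}\|,\tfrac12\delta_{k-1}\big),\qquad
\pi_k=\sum_{j=1}^k\|s^j-s^{j-1}\|,\qquad \ell_k=\lceil\log_2\delta_k\rceil,
\]
and let $I_k=\{\ell\in\mathbb Z:\ell_k\le\ell\le k+\lceil\log_2\Delta\rceil\}$.

\begin{algorithm}[H]
\caption{Level-set tracking for one block}\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE $\sigma\in(0,1)$, $\delta_0$, $\Delta$, and inputs $s^k$ revealed one at a time.
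\ENSURE Compute $x^0$ with $s^0-x^0\in\partial_{\sigma\delta_0^2}\psi(x^0)$. For each $\ell\in I_0$, store an $R_d$-frame for $S(s^0,4^\ell)$.
\FOR{$k=1,2,\dots$}
\STATE Call $\ell\in I_k$ \emph{due} if it is an end of $I_k$, or if $(\pi_{k-1},\pi_k]$ contains an odd multiple of $2^\ell$.
\STATE For each due $\ell$, take the frame held after step $k-1$ by the nearest $\ell'\in I_{k-1}$. Move it to $(s^k,4^\ell)$ with $M=256$ and store the result under $\ell$. The other $\ell\in I_k$ keep their frames.
\STATE Move a copy of the frame of $\ell_k$ to $(s^k,\sigma\delta_k^2/L)$ with $M=9L/\sigma$. Output the resulting average as $x^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

LTA is the iteration \eqref{eq:admm} in which block $0$ is solved exactly and each other block runs Algorithm~\ref{alg:track} with
\begin{equation}\label{eq:param}
\sigma=\tfrac16,\qquad\delta_0=\sqrt{6\beta_0/n},\qquad\Delta=\|r^0\|+3\sqrt{\beta_0}.
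\end{equation}
The point $x^0$ does not depend on $\Delta$, so $r^0$ is available before the initial frames are stored.

\subsection{Convergence analysis of LTA}

We first show that frames survive a change of input, then bound the cost of a refinement, and finally treat the outer iteration.

\begin{lemma}\label{le:stable}
For all $s,s'$ and $t\in D$,
\begin{equation}\label{eq:stable}
\sqrt{\gamma_{s'}(t)}\le\sqrt{\gamma_s(t)}+\|s-s'\|.
\end{equation}
If $(c,B)$ is an $R$-frame for $S(s,g)$ and $M$ satisfies \eqref{eq:M}, then $(c,B/M)$ is a $3M^2R$-frame for $S(s',g')$.
\end{lemma}

\begin{proof}
Let $\Phi_s$ be the function $\psi+\frac12\|\cdot-s\|^2$ minus its minimum, and let $x_s=\prox_\psi(s)$. Then $\Phi_s(x)\ge\frac12\|x-x_s\|^2$. Up to an additive constant, $\Phi_{s'}(x)$ equals $\Phi_s(x)-\ip{s'-s}{x-x_s}$, and this expression is at least $-\frac12\|s'-s\|^2$ everywhere. Hence
\[
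\Phi_{s'}(x)\le\Phi_s(x)+\|s'-s\|\sqrt{2\Phi_s(x)}+\tfrac12\|s'-s\|^2
\le\big(\sqrt{\Phi_s(x)}+\|s'-s\|\big)^2 .
\]
Minimizing over $a$ gives \eqref{eq:stable}.

Write $S=S(s,g)$ and $S'=S(s',g')$. By \eqref{eq:stable} and \eqref{eq:M}, $S\subset S(s',Mg')$ and $S'\subset S(s,Mg)$. With \eqref{eq:dilate}, the first inclusion gives $S-S\subset M(S'-S')$. The second gives
\[
S'\subset t_s+M(S-t_s)\subset c+(1+2M)RBQ\subset c+3M^2R\,(B/M)Q.\qedhere
\]
\end{proof}

The next lemma is a form of the transportation formula for approximate subgradients; compare \cite{BSS}.

\begin{lemma}\label{le:average}
Let $e_j$ be finitely many answers at $(s,t_j)$, and let $x_j$ be the points of the regular ones. Suppose that $\theta_j\ge0$, $\sum_j\theta_je_j=0$ and $\sum_{j\ \mathrm{regular}}\theta_j=1$. Then
\[
s-\bar x\in\partial_\eta\psi(\bar x),\qquad\text{where}\quad
\bar x=\sum_{j\ \mathrm{regular}}\theta_jx_j,\quad \eta=\sum_j\theta_j\ip{e_j}{t_j}.
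\]
\end{lemma}

\begin{proof}
Fix $x=(a,t)\in\operatorname{dom}\psi$. A regular answer gives
$\psi(x)\ge\psi(x_j)+\ip{s-x_j}{x-x_j}+\ip{e_j}{t-t_j}$,
and a singular one gives $0\ge\ip{e_j}{t-t_j}$. Add these inequalities with weights $\theta_j$. Since $x'\mapsto\psi(x')+\ip{s-x'}{x-x'}$ is convex, we obtain $\psi(x)\ge\psi(\bar x)+\ip{s-\bar x}{x-\bar x}-\eta$.
\end{proof}

We use two classical facts about a convex body $P\subset\R^d$ with centroid $c$. Every closed half-space containing $c$ contains at least the fraction $\exp(-1)$ of its volume \cite{Gr}. Moreover, $\osc_P(e)\le(d+1)\max_{q\in P}\ip{e}{q-c}$ for every $e$ \cite{BF}.

\begin{lemma}\label{le:refine}
Algorithm~\ref{alg:refine} stops after at most $2+2d\log_{8/7}(8d^2R_dR)$ evaluations. It returns an $R_d$-frame for $S=S(s,g)$ and a point $\bar x$ with $s-\bar x\in\partial_{Lg}\psi(\bar x)$.
\end{lemma}

\begin{proof}
\emph{Invariants.} We claim that $S\subset P$ and that the columns of $B$ stay in $S-S$. A singular cut keeps all of $D$. A regular cut keeps every $q\in S$, because $\ip{e}{q-t}\le\gamma_s(q)-\gamma_s(t)\le g$. In an exchange both answers are regular, and $t',t'',t_s\in P$. Thus for $t\in\{t',t''\}$ and its answer $e$,
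\[
\gamma_s(t)\le\ip{e}{t-t_s}\le\osc_P(e)\le Lg .
\]
By \eqref{eq:dilate}, $(t'-t'')/L\in S-S$.

\emph{Progress.} The new column in an exchange is $(q'-q'')/(4(d+1)^3)$. By Cramer's rule, $|\det B|$ is multiplied by $\omega/(4(d+1)^3)>2$. In particular $B$ stays invertible. For each column of $B$, the set $S$ contains a segment with that difference vector. Averaging these $d$ segments shows that $S$ contains a translate of $d^{-1}B[0,1]^d$. Therefore
\begin{equation}\label{eq:vol}
\vol(P)/|\det B|\ge d^{-d}.
\end{equation}

Consider a cut. Put $\vartheta=1/(d+1)$, and let $h=\max_{q\in P}\ip{e}{q-c}>0$ be attained at $q^*$. The choice of $t$ gives $\ip{e}{t-c}\le\vartheta h/2$. For a regular cut, also $g<\osc_P(e)/L\le\vartheta h/2$. So every point that survives the cut satisfies $\ip{e}{q-c}<\vartheta h$. The cut therefore removes the subset
\[
\vartheta q^*+(1-\vartheta)\{q\in P:\ip{e}{q-c}\ge0\}
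\]
of $P$, whose volume is at least $(1-\vartheta)^d\exp(-1)\vol(P)\ge\vol(P)/8$.

Each round except the last thus multiplies the left side of \eqref{eq:vol} by at most $7/8$. Its initial value is $(8dR_dR)^d$, and a round makes two evaluations. This proves the count.

\emph{Output.} At termination $\omega\le R_d$, so $P-P\subset R_dBQ$. Hence $(c,B)$ is an $R_d$-frame for $S$. Also $BQ\subset d(S-S)\subset2dR\,B_0Q$, and consequently
\[
P\subset t_s+R_dBQ\subset c_0+(1+2dR_d)R\,B_0Q\subset\operatorname{int}P_0 .
\]
The intersection of the cutting half-spaces is convex and meets $P_0$ in $P$, so it equals $P$. In other words, the box $P_0$ is redundant.

Write the cuts as $\ip{e_j}{q-t_j}\le g_j$ for $j\ge1$, where $g_j\in\{0,g\}$. Let $e_0$ be the regular answer at $t_0:=t'$ in the last round. Then $\max_{q\in P}\ip{e_0}{t_0-q}\le Lg$. Linear programming duality provides $\mu_j\ge0$, with $\mu_0=1$, such that
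\[
\sum_{j\ge0}\mu_je_j=0,\qquad \sum_{j\ge0}\mu_j\ip{e_j}{t_j}+\sum_{j\ge1}\mu_jg_j\le Lg .
\]
Divide the $\mu_j$ by the total weight of the regular answers, which is at least $1$. Lemma~\ref{le:average} then gives $\bar x$.
\end{proof}

\begin{theorem}\label{th:track}
There is an absolute constant $C$ with the following property. Let $\psi$ be proper, closed and convex, with $d+1$ known affinely independent interior points of $D$. Let the inputs, which may depend on earlier outputs, satisfy $\|s^k-s^{k-1}\|\le2^k\Delta$. Then the initialization of Algorithm~\ref{alg:track} takes finitely many evaluations, all with input $s^0$. Every step $k\ge1$ takes at most $Cd\log(2d/\sigma)$ evaluations, and
\[
s^k-x^k\in\partial_{\sigma\delta_k^2}\psi(x^k).
\]
\end{theorem}

\begin{proof}
\emph{Initialization.} Evaluate at $\hat t_0,\dots,\hat t_d$, obtaining regular answers $e_j$, and put $G=1+\max_j\|e_j\|^2$. By strong convexity, $\gamma_{s^0}(\hat t_j)\le G$, and $S(s^0,G)$ has diameter at most $2\sqrt{2G}$. So $\hat t_0$ and the matrix with columns $\hat t_j-\hat t_0$ form an $R$-frame for this set, with a computable $R$. By Lemmas~\ref{le:stable} and~\ref{le:refine}, finitely many moves of this frame give $x^0$ and the initial frames.

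\emph{Invariant.} We show that after step $k$, each $\ell\in I_k$ holds an $R_d$-frame for $S(s^j,4^\ell)$, for some $j\le k$ such that $(\pi_j,\pi_k]$ contains no odd multiple of $2^\ell$. This implies $\|s^k-s^j\|\le\pi_k-\pi_j\le2^{\ell+1}$. The claim is true for $k=0$.

Let $k\ge1$. Since $\delta_k\le2^k\Delta$, the set $I_k$ is nonempty. Since $\ell_k\ge\ell_{k-1}-1$, each $\ell\in I_k$ is within distance $1$ of $I_{k-1}$, and only the ends of $I_k$ can lie outside $I_{k-1}$. An index that is not due therefore inherits the invariant. For a due index $\ell$, the frame of $\ell'$ belongs to an input $s^j$ with
\[
\|s^k-s^j\|\le2^{\ell_k}+2^{\ell'+1}\le5\cdot2^\ell .
\]
The right side of \eqref{eq:M} is then at most $(8\cdot2^\ell)^2/4^{\ell-1}=256$. So the move is valid, and the invariant holds with $j=k$.

\emph{Output and cost.} We have $\delta_k\le2^{\ell_k}<2\delta_k$, so $M=9L/\sigma$ satisfies \eqref{eq:M} in the last move. Lemma~\ref{le:refine} gives the accuracy of $x^k$. The half-open interval $(\pi_{k-1},\pi_k]$ has length at most $2^{\ell_k}$ and so contains at most one multiple of $2^{\ell_k}$. Such a number is an odd multiple of exactly one power of two. Thus at most three indices are due, and step $k$ makes at most four moves. Each has $R=3M^2R_d$ with $M\le\max(256,9L/\sigma)$. Lemma~\ref{le:refine} gives the count.
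\end{proof}

The analysis of the outer iteration adapts standard arguments \cite{EB,HY,Sv} to the tolerance \eqref{eq:beta}.

\begin{lemma}\label{le:outer}
Let $K$ be injective and let a KKT pair exist. Every sequence generated by \eqref{eq:admm} has the following properties.
\begin{itemize}
\item[(1)] The pairs $(z^k,y^k)$ converge to a KKT pair $(z^\infty,y^\infty)$. Moreover $x^k\to x^\infty:=Kz^\infty+b$ and $s^k\to s^\infty:=x^\infty+y^\infty$, and $\beta_k\to0$.
\item[(2)] The averages $\bar z=\frac1N\sum_{k<N}z^{k+1}$ and $\bar x=\frac1N\sum_{k<N}x^k$ satisfy, for all $z$ and $y$,
\[
F(\bar z)+\Psi(\bar x)+\alpha\ip{y}{K\bar z+b-\bar x}-H(z)
\le\frac{\alpha\big(\|s^0-Kz-b-y\|^2+4\beta_0\big)}{2N}.
\]
\item[(3)] Suppose that the error bound
\begin{equation}\label{eq:eb}
\dist(s,\mathcal S^*)\le\kappa\|s-Ts\|
\end{equation}
holds near $s^\infty$. Then $(z^k,x^k,y^k)$ converges at the rate $O(q^k)$, where $q^2=1-1/(6\kappa^2+6)$.
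\end{itemize}
In addition, $\|r^k\|\le2^k(\|r^0\|+2\sqrt{\beta_0})$ as soon as \eqref{eq:xstep} holds up to index $k$.
\end{lemma}

\begin{proof}
Dividing $F$ and $\Psi$ by $\alpha$, we may take $\alpha=1$. Let $J$ be the proximal map of the function equal to $F(z)$ at $Kz+b$ and to $+\infty$ off the range of $K\cdot+b$. Then
\[
s^{k+1}=\tfrac12s^k+\tfrac12(2J-I)(2x^k-s^k).
\]
The map $T$ is given by the same formula with $\prox_\Psi(s^k)$ in place of $x^k$. Since reflected proximal maps are nonexpansive, so are $T$ and $I-T$. Adding the subgradient inequalities at $x^k$ and at $\prox_\Psi(s^k)$ gives $\|x^k-\prox_\Psi(s^k)\|^2\le\beta_k$. Hence
\begin{equation}\label{eq:close}
\|s^{k+1}-Ts^k\|\le\|x^k-\prox_\Psi(s^k)\|\le\sqrt{\beta_k}.
\end{equation}

Fix $y$ and $z$ with $H(z)<\infty$, and put $\xi=Kz+b$ and $s=\xi+y$. From \eqref{eq:zstep} and \eqref{eq:xstep},
\[
F(z^{k+1})-F(z)\le-\ip{y^k+r^k}{x^k+r^k-\xi},\qquad
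\Psi(x^k)-\Psi(\xi)\le\ip{y^k}{x^k-\xi}+\beta_k .
\]
Thus $G_k:=F(z^{k+1})+\Psi(x^k)+\ip{y}{r^k}-H(z)$ satisfies
\[
G_k\le-\ip{r^k}{s^{k+1}-s}+\beta_k
=\tfrac12\|s^k-s\|^2-\tfrac12\|s^{k+1}-s\|^2-\tfrac12\|r^k\|^2+\beta_k .
\]
With $V_k=\frac12\|s^k-s\|^2+2\beta_k$ and \eqref{eq:beta}, this becomes
\begin{equation}\label{eq:lyap}
G_k+V_{k+1}\le V_k-\tfrac16\big(\|r^k\|^2+2\beta_k\big).
\end{equation}
Summation and convexity prove (2).

If $(z,y)$ is a KKT pair, then $G_k\ge0$. So $s^k$ is bounded, $r^k\to0$, $\beta_k\to0$, and $\|s^k-s\|$ converges for every $s\in\mathcal S^*$. By \eqref{eq:close}, every cluster point of $s^k$ is fixed by $T$. Hence $s^k$ converges to some $s^\infty\in\mathcal S^*$, and $x^k\to\prox_\Psi(s^\infty)$. Since $Kz^{k+1}+b=x^k+r^k$ and $K$ is injective, (1) follows.

Let $U_k=\frac12\dist(s^k,\mathcal S^*)^2+2\beta_k$. By \eqref{eq:lyap}, $U_{k+1}\le U_k-\frac16(\|r^k\|^2+2\beta_k)$. For large $k$, \eqref{eq:eb} and \eqref{eq:close} give
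\[
U_k\le\kappa^2(\|r^k\|^2+\beta_k)+2\beta_k\le(\kappa^2+1)(\|r^k\|^2+2\beta_k).
\]
So $U_{k+1}\le q^2U_k$, and both $\|r^k\|$ and $\sqrt{\beta_k}$ are $O(q^k)$. Summing the increments gives $\|s^k-s^\infty\|=O(q^k)$, and (3) follows from \eqref{eq:close}.

Finally put $E_k=\|s^k-Ts^k\|+\sqrt{\beta_k}$. By \eqref{eq:close}, $\|r^k\|\le E_k$ and $E_0\le\|r^0\|+2\sqrt{\beta_0}$. By nonexpansiveness of $I-T$ and $T$,
\[
\|s^{k+1}-Ts^{k+1}\|\le\|Ts^k-T^2s^k\|+\sqrt{\beta_k}\le E_k .
\]
Also $\beta_{k+1}\le E_k^2$ by \eqref{eq:beta}. Hence $E_{k+1}\le2E_k$, which proves the last claim.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as} hold, and let $\alpha>0$, $\beta_0>0$ and $s^0$ be arbitrary. After a finite initialization, every iteration $k\ge1$ of LTA makes at most $Cd\log(2d)$ evaluations per block, where $C$ is an absolute constant. The iterates have properties (1)--(3) of Lemma~\ref{le:outer}.
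\end{theorem}

\begin{proof}
Let $\delta_{k,i}$ be the number $\delta_k$ of block $i$. We prove by induction that $\frac16\sum_i\delta_{k,i}^2\le\beta_k$ and that \eqref{eq:xstep} holds. For $k=0$ this follows from \eqref{eq:param}. Suppose it holds up to $k$. The last claim of Lemma~\ref{le:outer} gives $\|r^j\|\le2^j\Delta$ for $j\le k$, so Theorem~\ref{th:track} applies to each block through step $k+1$. The total error in that step is at most
\[
\tfrac16\sum_i\delta_{k+1,i}^2\le\tfrac16\|r^k\|^2+\tfrac1{24}\sum_i\delta_{k,i}^2\le\tfrac16\|r^k\|^2+\tfrac14\beta_k\le\beta_{k+1}.
\]
This completes the induction. Theorem~\ref{th:track} and Lemma~\ref{le:outer} give the conclusions.
\end{proof}

\begin{remark}
The bound in (2) is that of exact ADMM except for the term $4\beta_0$, which may be chosen arbitrarily small. Only the cost of the initialization depends on this choice and on the functions. The theorem counts evaluations, in exact arithmetic. The centroids and linear programs in a step have a cost bounded in terms of $d$, but exact centroids are expensive for large $d$. At step $k$ a block stores at most $|I_0|+2k$ frames.
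\end{remark}

\begin{remark}
Choose $\nu>\|K\|^2$ and append the rows $(\nu I-K^TK)^{1/2}$ to block $0$, with $\Psi_0$ independent of the new coordinates. The enlarged matrix is injective, and \eqref{eq:zstep} becomes a proximal step for $F$. This is the Chambolle--Pock method \cite{OV}, so our results cover that method as well, for any $K$.
\end{remark}

\subsection{A lower bound}

Take $n=1$, $p=0$, $F=0$, $K=I$, $b=0$ and $\alpha=1$, with no block $0$. Then $T=\prox_\Psi$, and an evaluation supplies one subgradient of $\Psi$. If \eqref{eq:eb} holds with $\kappa=2$, LTA converges at the rate $O(q^k)$ with $q=\sqrt{29/30}$, in every dimension. The next theorem shows that such a guarantee costs $\Omega(d)$ evaluations per iteration, whatever is spent on initialization. Its proof adapts the resisting oracle of Nemirovski and Yudin \cite{NY} so that the error bound holds.

\begin{theorem}\label{th:lower}
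Consider a deterministic method that accesses a convex function $\Psi:\R^d\to\R$ through queries for a value and a subgradient. Suppose that it outputs points $x^1,x^2,\dots$ and makes at most $N_0+mk$ queries before $x^k$, where $N_0<\infty$ may depend on the instance. Then there is an instance with a unique minimizer $c$, satisfying \eqref{eq:eb} near $c$ with $\kappa=2$, for which
\[
\liminf_{k\to\infty}\|x^k-c\|^{1/k}\ge4^{-(m+1)/d}.
\]
In particular, the rate $O(q^k)$ on all such instances requires $m\ge d\log_4(1/q)-1$.
\end{theorem}

\begin{proof}
Count each output as one more query, and group the queries into stages $j=0,1,\dots$ of $d$ queries each. Start with $c^0=0$. Each query $t$ of stage $j$ fixes one coordinate of a vector $c^{j+1}$. Among the coordinates not yet fixed, choose $i$ maximizing $|t_i-c^j_i|$, and set $c^{j+1}_i=c^j_i\pm4^{-j}$, on the side away from $t_i$. Whatever choices are made later, $\|t-c^{j+1}\|_\infty$ is attained at a coordinate that is now fixed, and it is at least $4^{-j}$.

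The limit $c=\lim c^j$ satisfies $\|c-c^{j+1}\|_\infty\le4^{-j}/3$. Define
\[
\phi_j(t)=2^{-j}\big(\|t-c^{j+1}\|_\infty-\tfrac13\,4^{-j}\big),\qquad\Psi=\sup_{j\ge0}\phi_j .
\]
Then
\begin{equation}\label{eq:phi}
2^{-j}\big(\|t-c\|_\infty-\tfrac23\,4^{-j}\big)\le\phi_j(t)\le2^{-j}\|t-c\|_\infty .
\end{equation}
So $\Psi$ is finite and convex, with $\Psi(c)=0$.

Let $t$ be a query of stage $j$ and $\varrho=\|t-c^{j+1}\|_\infty\ge4^{-j}$. For $l>j$,
\[
\phi_l(t)\le2^{-j-1}\big(\varrho+\tfrac13\,4^{-j}\big)\le2^{-j}\big(\varrho-\tfrac13\,4^{-j}\big)=\phi_j(t).
\]
Thus $\Psi(t)=\max_{l\le j}\phi_l(t)$. This value, and a subgradient of a maximizing $\phi_l$, are determined by the choices already made. The oracle returns them, and all its replies are valid for the final function $\Psi$.

If $0<\|t-c\|_\infty\le1$, choose $j$ with $4^{-j}\le\|t-c\|_\infty\le4^{1-j}$. Then \eqref{eq:phi} gives $\Psi(t)\ge\frac16\|t-c\|_\infty^{3/2}$. So $c$ is the unique minimizer, and $\Psi(t)\ge\|t-c\|^2$ near $c$. For $s$ near $c$, the point $x=Ts$ is near $c$, and $\|x-c\|^2\le\Psi(x)\le\ip{s-x}{x-c}$. Hence $\|s-c\|\le2\|s-Ts\|$.

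Every query of stage $j$ is at distance at least $\frac23\,4^{-j}$ from $c$. The output $x^k$ belongs to a stage $j\le(N_0+(m+1)k)/d$, which proves the claim.
\end{proof}

\subsection{LTA$_s$}

Let $d=1$. If we bound the total number of evaluations rather than the number in each iteration, the stored frames can be replaced by one interval, and the constant becomes small.

We record a singular answer as $e=+\infty$ or $e=-\infty$ according to its sign. An interval of length $W>0$ is an \emph{$(s,g)$-bracket} if, for the input $s$, some admissible answer at its left end is at most $-g/W$ and some admissible answer at its right end is at least $g/W$. The bracket is \emph{safe} if these inequalities hold for all admissible answers.

Put $g_k=\beta_k/n$. LTA$_s$ is the iteration \eqref{eq:admm} in which block $0$ is solved exactly and each other block runs Algorithm~\ref{alg:scalar} on its own component of $s^k$.

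\begin{algorithm}[H]
\caption{Inner solver of LTA$_s$ for one block in iteration $k$}\label{alg:scalar}
\begin{algorithmic}[1]
\STATE If $k=0$, obtain an answer $e$ at $\hat t_0$, and let $I$ have center $\hat t_0$ and radius $|e|+\sqrt{g_0}$. If $k\ge1$, dilate the stored interval $I$ about its center by the factor
\[
\Theta_k=1+\frac{g_k+\frac12\|s^k-s^{k-1}\|^2}{g_{k-1}}.
\]
\STATE Evaluate at the midpoint of $I$. Let $[t_-,t_+]$ be the left half of $I$ if the answer is nonnegative, and the right half otherwise. Evaluate at the other end of this half, unless that was already done in this iteration. Denote the two answers by $e_\pm$ and their points by $x_\pm$.
\STATE If $(t_+-t_-)\min(|e_-|,|e_+|)\ge g_k$, replace $I$ by $[t_-,t_+]$ and go to step 2.
\STATE Store $I$ and output $x^k=(e_+x_--e_-x_+)/(e_+-e_-)$. If one answer is singular, output the point of the other instead.
\end{algorithmic}
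\end{algorithm}

\begin{lemma}\label{le:inflate}
The interval in step 1 is a safe $(s^k,g_k)$-bracket, provided that $k=0$ or that the stored interval is an $(s^{k-1},g_{k-1})$-bracket.
\end{lemma}

\begin{proof}
For $k=0$, strong convexity shows that every answer at the right end is at least $\sqrt{g_0}\ge g_0/W$. The left end is symmetric.

Now let $t<t'$, and let $e$ and $e'$ be answers at $(s,t)$ and $(s',t')$. We claim that
\begin{equation}\label{eq:cross}
e'\ge e-\frac{\|s-s'\|^2}{4(t'-t)}.
\end{equation}
If both are regular, \eqref{eq:regular} and the monotonicity of $\partial\psi$ give
\[
(t'-t)(e'-e)\ge\|x'-x\|^2-\ip{x'-x}{s'-s}\ge-\tfrac14\|s'-s\|^2 .
\]
If $e=+\infty$, then $D\subset(-\infty,t]$, so $e'=+\infty$. Likewise $e'=-\infty$ forces $e=-\infty$. The other cases are trivial.

Let the stored interval have length $W$, and put $\zeta=\frac12\|s^k-s^{k-1}\|^2$. Its right end moves outward by $(\Theta_k-1)W/2$. By \eqref{eq:cross}, every answer at the new right end is at least
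\[
\frac{g_{k-1}}{W}-\frac{\zeta}{(\Theta_k-1)W}=\frac{g_k}{(\Theta_k-1)W}\ge\frac{g_k}{\Theta_kW}.
\]
The left end is again symmetric.
\end{proof}

\begin{lemma}\label{le:slope}
Order the known points so that $\hat t_0<\hat t_1$. Every $(s,g)$-bracket of length $W$ satisfies
\[
\frac gW\le\frac{4\max\{g,\gamma_s(\hat t_0),\gamma_s(\hat t_1)\}}{\hat t_1-\hat t_0}.
\]
\end{lemma}

\begin{proof}
Put $h=\hat t_1-\hat t_0$. The claim is clear if $W\ge h/2$. Otherwise $\hat t_1$ lies at least $h/4$ to the right of the bracket, or $\hat t_0$ lies at least $h/4$ to its left. By symmetry assume the former. An answer $e\ge g/W$ at the right end cannot be singular, since $\hat t_1\in D$. The subgradient inequality and $\gamma_s\ge0$ give $\gamma_s(\hat t_1)\ge eh/4\ge gh/(4W)$.
\end{proof}

The count below telescopes in the same way as the count for adaptive line searches \cite{Ne}. Lemma~\ref{le:slope} takes the place of the Lipschitz constant used there.

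\begin{theorem}\label{th:four}
Let $d=1$, let Assumption~\ref{as} hold, and let $\alpha>0$, $\beta_0>0$ and $s^0$ be arbitrary. Then LTA$_s$ is well defined and has properties (1)--(3) of Lemma~\ref{le:outer}. Iterations $0,\dots,N$ make at most
\[
4nN+C_0
\]
evaluations in total. The constant $C_0$ depends on the problem and the initial data, but not on $N$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:inflate} and the test in step 3, the interval $I$ is always a bracket. Each replacement of $I$ doubles $g_k/W$, so the loop ends by Lemma~\ref{le:slope}. At that point $e_-\le0\le e_+$, at least one of these values is finite, and at least one is nonzero.

If both are finite, apply Lemma~\ref{le:average} with the weights of step 4. The error is
\[
\frac{|e_-|\,e_+}{|e_-|+e_+}\,(t_+-t_-)\le(t_+-t_-)\min(|e_-|,|e_+|)<g_k .
\]
If one is singular, normalize it to $\pm1$ and give it the weight $|e|$, where $e$ is the regular answer. The error is then $|e|(t_+-t_-)<g_k$. So \eqref{eq:xstep} holds, and Lemma~\ref{le:outer} applies.

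Let $W_{k,i}$ be the length of the interval stored by block $i$ in iteration $k$, and put $\tau_{k,i}=g_k/W_{k,i}$. The first pass through step 2 makes two evaluations and each further pass makes one. So in iteration $k\ge1$, block $i$ makes
\begin{equation}\label{eq:count}
2+\log_2\frac{\Theta_{k,i}W_{k-1,i}}{W_{k,i}}
=2+\log_2\frac{\Theta_{k,i}\,g_{k-1}}{g_k}+\log_2\frac{\tau_{k,i}}{\tau_{k-1,i}}
\end{equation}
evaluations. By \eqref{eq:beta},
\[
\frac1n\sum_{i=1}^n\frac{\Theta_{k,i}\,g_{k-1}}{g_k}\le\frac{\beta_{k-1}+\beta_k+\frac12\|r^{k-1}\|^2}{\beta_k}=4 .
\]
By concavity of the logarithm, the middle terms on the right of \eqref{eq:count} have sum at most $2n$ over the blocks. Iterations $1,\dots,N$ therefore make at most $4nN+\sum_i\log_2(\tau_{N,i}/\tau_{0,i})$ evaluations. The sequences $s^k$ and $\beta_k$ are bounded, so \eqref{eq:stable} and Lemma~\ref{le:slope} bound $\tau_{N,i}$ independently of $N$. Iteration $0$ adds a finite number.
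\end{proof}

\section{Application to Mixed Poisson-Gaussian Restoration}

We write \eqref{eq:tvic} in the form \eqref{eq:prob} with $z=(u,v)$ and $F=0$. Block $0$ is $x_0=\nabla u$, and $\Psi_0$ is the sum of the pixelwise norms. For $i\ge1$ take $x_i=((Au+\bar b)_i,v_i)$ and
\[
\Psi_i(a,t)=\frac{\lambda_1}2(f_i-t)^2+\lambda_2\KL(t,a)\quad\text{for }t\ge\epsilon,
\qquad \Psi_i(a,t)=+\infty\quad\text{for }t<\epsilon .
\]
Then $D=[\epsilon,\infty)$, and for $t\le\epsilon$ we return the singular answer $-\infty$. For $t>\epsilon$, $s=(s_a,s_t)$ and $\mu=\lambda_2/\alpha$, condition \eqref{eq:regular} reads $\mu(1-t/a)=s_a-a$ in its first component. With the bilinear substitution $a=tw$ of \cite{ZDLNC}, the regular answer is
\begin{equation}\label{eq:eval}
w=\frac{s_a-\mu+\sqrt{(s_a-\mu)^2+4\mu t}}{2t},\qquad a=tw,\qquad
e=t-s_t+\frac{\lambda_1(t-f_i)-\lambda_2\ln w}{\alpha}.
\end{equation}
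Block $0$ is solved by soft thresholding. In \eqref{eq:zstep}, $v$ is explicit and $u$ solves a linear system with the fixed matrix $A^TA+\nabla^T\nabla$.

\begin{theorem}\label{th:tvic}
Let $A\mathbf 1$ have positive entries, and let $\bar b\ge0$, $\epsilon\ge0$, $\lambda_1,\lambda_2>0$ and $f\in\R^n$. For every penalty $\alpha>0$ and every initialization, the iterates $(u^k,v^k)$ of LTA and of LTA$_s$ converge to a global minimizer of \eqref{eq:tvic}, and properties (2) and (3) of Lemma~\ref{le:outer} hold. After its initialization, LTA evaluates \eqref{eq:eval} at most an absolute constant number of times per pixel and iteration. LTA$_s$ does so at most $4nN+C_0$ times in iterations $0,\dots,N$, with $C_0$ independent of $N$.
\end{theorem}

\begin{proof}
We check Assumption~\ref{as}. The points $\epsilon+1$ and $\epsilon+2$ are interior to $D$. If $\nabla u=0$ and $Au=0$, then $u=0$, so $K$ is injective.

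The inequality $\ln\xi\le\xi-1$ at $\xi=a/(2v)$ gives $\KL(v,a)\ge a/2-v\ln2$, and this also holds for $v=0$. On a sublevel set of the objective we have $Au+\bar b\ge0$, so $v$, $Au$ and $\nabla u$ are bounded there. Since $K$ is injective and the objective is closed, a minimizer exists. At $u=\mathbf1$ and $v=(\epsilon+1)\mathbf1$, the point $Kz+b$ is interior to $\operatorname{dom}\Psi$. The chain rule for subdifferentials therefore gives a KKT pair. Theorems~\ref{th:main} and~\ref{th:four} now apply.
\end{proof}

\begin{remark}
The same substitution supplies evaluations for other models. For the closed perspective $\psi(a,t)=t\varphi(a/t)$ of a proper closed convex $\varphi$, and $t>0$, one has
\[
w=\prox_{\varphi/t}(s_a/t),\qquad a=tw,\qquad e=t-s_t+\varphi(w)-\ip{s_a-a}{w}.
\]
For the closure of $\psi(U,V)=\frac12\operatorname{tr}(U^TV^{-1}U)$ with $V\succ0$ of order $r$, one has $d=r(r+1)/2$ and
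\[
W=(I+V)^{-1}S_U,\qquad U=VW,\qquad e=V-S_V-\tfrac12WW^T .
\]
If $V\not\succ0$, an eigenvector $\xi$ with nonpositive eigenvalue gives the singular answer $-\xi\xi^T$. Our analysis does not use homogeneity. With $p=0$, it covers any convex pixelwise term with a subgradient and separation oracle and known interior points.
\end{remark}

\section{Conclusion}

Under Assumption~\ref{as}, the number of evaluations that ADMM needs per block and iteration is governed by the number $d$ of hard variables. After a one-time setup, $O(d\log(2d))$ evaluations preserve convergence for every penalty, the $O(1/N)$ bound, and linear convergence under an error bound. A deterministic method needs $\Omega(d)$ to match the linear rate. For the TV-IC model, a long-run average of four closed-form evaluations per pixel suffices, also with blur, background and $\epsilon=0$. We have not compared running times numerically. We leave open whether the factor $\log(2d)$ can be removed, and whether a bound for every iteration is possible with a bounded number of stored frames.

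\end{document}
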